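\documentclass[12pt]{iopart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[]{On the number of strategies used in the non-ergodic phase of Minority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing theories give the fractions $\phi_a$ of agents who use $a$ of their strategies in the ergodic phase of Minority Games. We study them rigorously below the critical point $\alpha_c$. We treat canonical games and grand-canonical games with producers, with any fixed number of strategies, linear payoffs, random information, and neither decision noise nor trading incentives. In the batch game, for initial scores of any fixed strength and in the limit $N\to\infty$, the fraction of agents who neglect some strategy between times $t\geq2$ and $T$ is at most $C/\log(\log T/\log t)$. Thus no finite fraction of agents stays frozen. In the on-line game, with the long-time limit taken first, all but $O(\log N)$ agents play every strategy with positive frequency. A complementary bound above $\alpha_c$ shows that the mean number of strategies used jumps at the transition. The batch result rests on a geometric fact: a sequence of choices that keeps the cumulative excess demand bounded up to time $T$ must explore at least of order $\log T$ macroscopically independent directions. For the batch game we prove that strategies keep returning into use, but not that their frequencies are positive.
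\end{abstract}

\maketitle

\section{Introduction}

The steady states of Minority Games (MGs) are usually described by sorting the agents according to how many of their strategies they keep using \cite{mgbook,coolen}. When the ratio $\alpha$ of information patterns to agents exceeds a critical value $\alpha_c$, scores grow linearly in time and an agent retains only strategies with the largest score velocity. Shayeghi and Coolen \cite{shayeghi}, and De Martino, P\'erez Castillo and Sherrington \cite{dps}, used this to compute by path integrals the fraction $\phi_a$ of agents who use $a$ strategies. Below $\alpha_c$ all velocities vanish and this criterion gives no information. The description of this non-ergodic phase, and of the role of initial conditions in it, is the main question left open in \cite{dps}.

The available evidence points in two directions. Challet and Marsili \cite{cm} asserted, on the basis of simulations of the original game and of the boundedness of scores, that below $\alpha_c$ every agent uses every strategy, so that the frozen fraction jumps at the transition. However, a bounded score difference need not change sign. Later work found that the steady state below $\alpha_c$ depends on the initial scores \cite{batch,ctl}, and the simulations in \cite{dps} compare the $\phi_a$ obtained from flat and from biased starts. This suggests that a strong enough bias could keep part of the population frozen for ever.

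Here we prove that no bias of fixed strength can do so, for the linear-payoff, random-information games of \cite{dps} with best-score selection and zero incentives. For the batch game we take the number of agents $N$ to infinity first, as in the generating functional theory. The fraction of agents who abandon a strategy, or who use one periodically, then vanishes as the observation window grows. For the on-line game we take time to infinity first, and show that all but $O(\log N)$ agents use every strategy with positive frequency. In both cases the mean number of strategies used is discontinuous at $\alpha_c$. We know of no earlier proof of these statements, even for two strategies.

The main difficulty is that the batch game is deterministic, and might settle on an orbit that never gives a neglected strategy the lead. We exclude this in two steps. First, an efficient market must balance real-valued averages by means of integer counts, and a counting argument shows that this forces it to keep moving in new directions. Second, each new direction gives a neglected strategy a fresh chance of taking the lead.

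Several of our tools are standard. The critical point, first computed by minimising the predictability with replicas \cite{cmz,mcz}, is located through the statistical dimension of a cone \cite{almt,ot}. Scores are bounded as in the perceptron cycling theorem and in herding \cite{block,welling}. The separation of spread from nearly sparse vectors follows \cite{rv}, and resampling by pairwise exchanges is familiar from the study of random regular graphs \cite{cook}. No path integrals are used.

\section{Model definitions, observation windows and main results}
\label{sect:model}

There are $N$ agents and $P$ information patterns, with $P/N\to\alpha>0$. A strategy is a vector $a_{is}\in\{-1,1\}^P$, and all entries of all strategies are independent and uniform. We consider two populations, with $S$ fixed.
\begin{itemize}
\item In the canonical game every agent is a speculator with $S\geq2$ strategies. The set of options is $\cO=\{1,\ldots,S\}$, and we put $\rho=0$.
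\item In the grand-canonical game \cite{gcmg} a speculator has $S\geq1$ strategies and may also abstain. Thus $\cO=\{0,1,\ldots,S\}$, where option $0$ has $a_{i0}=0$ and score $0$. The other agents are producers, who always play their single strategy. Their fraction tends to $\rho\in(0,1)$.
\end{itemize}
We write $N_s$ for the number of speculators, $d=|\cO|-1$, and $D\leq SN$ for the total number of strategies.

A profile $x\in\{0,1\}^D$ marks the strategies being played. Let $\cX$ be the set of profiles and $\cK$ its convex hull. For large $N$,
\be\label{norms}
b\sqrt N\leq|f|\leq\sqrt N\qquad(f\in\cK),
\ee
where $|\cdot|$ is the Euclidean norm, $b=S^{-1/2}$ in the canonical game and $b=(\rho/2)^{1/2}$ in the grand-canonical one.

Let $B$ be the $P\times D$ matrix with columns $a_{is}/\sqrt N$. The state of the market is the cumulative excess demand $y\in\R^P$, and the scores in state $y$ are
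\be
U(y)=U^0-B^\top y,\qquad |U^0|\leq\lambda\sqrt N .
\ee
The initial scores $U^0$ are deterministic and otherwise arbitrary, and $\lambda$ measures the bias. Each speculator selects an option of highest score, breaking ties by a fixed order of preference. This defines a profile $x(y)$ and an excess demand $A(y)=Bx(y)$. Starting from $y=0$, the batch and on-line games are
\begin{eqnarray}
y(t+1)=y(t)+A(y(t)),\label{batch}\\
y(\ell+1)=y(\ell)+A^{\mu(\ell)}(y(\ell))\,e_{\mu(\ell)},\label{online}
\end{eqnarray}
where the patterns $\mu(\ell)$ are independent and uniform and $e_\mu$ is a coordinate vector. These are the dynamics of \cite{dps} with zero incentives. The on-line scores used there are $\sqrt N$ times ours, so the biased start simulated there has $\lambda=O(1)$.

Let $\Sigma\subset\R^S$ be the set of frequency vectors of one speculator. It consists of the $f\geq0$ with $\sum_sf_s=1$ in the canonical game, and with $\sum_sf_s\leq1$ in the grand-canonical one. With $g$ a standard Gaussian vector, define
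\be\label{alphac}
\alpha_c=\max_{m\geq0}\Big\{(1-\rho)\,\E\max_{f\in\Sigma}\big(2m\,g\cdot f-m^2|f|^2\big)-\rho m^2\Big\}.
\ee
For the canonical game with $S=2$ this is the familiar value $0.3374\ldots$\footnote{For the grand-canonical game with $S=2$ and $P$ producers, a numerical evaluation of (\ref{alphac}) puts the transition at $N_s/P\simeq2.30$, rather than at the value $1.88$ quoted in \cite{dps}. No proof below uses either number.}

An event holds \emph{with high probability} (w.h.p.) if its probability over the strategies tends to one as $N\to\infty$, with $t$ and $T$ fixed. Positive constants $c,C$ may change from line to line. They may depend on the population, $S$, $\rho$, $\alpha$ and, unless stated otherwise, $\lambda$, but never on $N$, $t$ or $T$. Constants $C_T$ may depend on $T$ as well.

For the batch game, let $\phi_a[t,T]$ be the fraction of speculators who select exactly $a$ different options at times $t,\ldots,T$. A \emph{schedule} is a subset of $\{t,\ldots,T\}$. A speculator \emph{follows} it if, within this window, he selects one of his options at precisely those times. Neglecting an option means following the empty schedule.

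\begin{theorem}[Batch game]\label{th:batch}
Let $\alpha<\alpha_c$ and let $\lambda$ be fixed. There is a constant $C$ such that, for all integers $T>t\geq2$, w.h.p.
\be
\phi_{d+1}[t,T]\geq1-\frac{C}{\log(\log T/\log t)} .
\ee
More generally, w.h.p., for every family $\cW$ of at most $t$ schedules, at most $CN/\log(\log T/\log t)$ speculators follow a schedule in $\cW$.
\end{theorem}

Hence $\phi_{d+1}[t,T]\to1$ for every $t$ when $N\to\infty$ and then $T\to\infty$. There are only $2^L$ schedules of period $L$. So the fraction of speculators who use some option with a given period from a given time on vanishes in the same limit.

\begin{theorem}[On-line game]\label{th:online}
Let $\alpha<\alpha_c$, and allow $\lambda$ to depend on $N$. There is a constant $C$, independent of $\lambda$, such that w.h.p.\ the following holds for almost every sequence of patterns. The limiting frequencies of all options exist, and all but at most $C(\lambda^2+\log N)$ speculators select every one of their options with strictly positive frequency.
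\end{theorem}

Thus, with $\phi_a$ defined by positive frequencies as in \cite{dps}, $\phi_{d+1}\to1$ whenever $\lambda=o(\sqrt N)$. The next result describes the other side of the transition.

\begin{theorem}[Ergodic phase]\label{th:above}
We have $0<\alpha_c\leq(1-\rho)d/2$. Let $\beta>\alpha>\alpha_c$ and let $\lambda$ be fixed. There is a constant $C_\beta$ such that w.h.p.\ the batch game satisfies
\be
\frac{N_s}{N}\sum_a(a-1)\,\phi_a[t,\infty]\leq\beta+\frac{C_\beta}{\sqrt t}\qquad\mbox{for all }t\geq1 .
\ee
In the on-line game, w.h.p.\ and for almost every sequence of patterns, the same sum is at most $\beta$ when $a$ counts the options selected infinitely often.
\end{theorem}

The mean number of options in use therefore equals $d+1$ throughout $\alpha<\alpha_c$, while its upper limit as $\alpha\downarrow\alpha_c$ is at most $1+d/2$. Here the limits are taken in the order $N,T,t\to\infty$ for the batch game, and $\ell,N\to\infty$ for the on-line game. For the canonical game with $S=2$, the frozen fraction jumps from $0$ to at least $1-\alpha_c\simeq0.663$, which is the value predicted by the ergodic theory \cite{batch}.

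\section{The critical point and the growth of the scores}
\label{sect:growth}

We shall use throughout the standard bound $\|B\|\leq K$, which holds w.h.p.\ for a constant $K\geq1$. No constant in Lemmas \ref{lem:crit} and \ref{lem:ties} depends on $\lambda$.

\subsection{Location of the transition}

For a compact convex set $E\subset\R^D$ not containing $0$, put $w_E=(\max_{v\in E}g\cdot v/|v|)_+$, where $g$ is standard Gaussian. Its statistical dimension is $\E w_E^2$. We need two consequences of Theorems I and II of Oymak and Tropp \cite{ot}. Let $E$ lie in the unit ball, let $P/D$ tend to a positive constant, and fix $\eta>0$.
\begin{itemize}
\item If $(1+\eta)P\leq\E w_E^2\leq D/2$, then w.h.p.\ $Bv=0$ for some $v\in E$.
\item If $\E\min_{v\in E}(\sqrt P|v|+g\cdot v)\geq\eta\sqrt P$, then w.h.p.\ $\sqrt N|Bv|\geq\eta\sqrt P/2$ for all $v\in E$.
\end{itemize}

\begin{lemma}\label{lem:crit}
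We have $0<\alpha_c\leq(1-\rho)d/2$. If $\alpha>\alpha_c$, then w.h.p.\ $|Bf|\geq c\sqrt N$ for all $f\in\cK$. If $\alpha<\alpha_c$, there is $\theta>0$ such that w.h.p.\ $Bf=0$ for some $f\in\cK$ that gives weight at least $\theta$ to every option of every speculator.
\end{lemma}

\begin{proof}
We have
\[
w_\cK^2=\max_{m\geq0}\max_{f\in\cK}\big(2m\,g\cdot f-m^2|f|^2\big).
\]
The inner maximum is a sum of independent single-agent terms, and the optimal $m$ is at most $|g|/(b\sqrt N)$. The uniform law of large numbers and the bound $w_\cK\leq|g|$ give $w_\cK^2/N\to\alpha_c$ in $L^1$.

The function maximised in (\ref{alphac}) has positive slope at $m=0$, so $\alpha_c>0$. The cone generated by $\cK$ spans a space of dimension $dN_s+1$, and any two of its vectors have non-negative scalar product. Its negative is thus contained in its polar cone within that space. The statistical dimensions of a cone and its polar add up to the dimension of the space \cite{almt}. Hence $2\E w_\cK^2\leq dN_s+1$, which gives the upper bound on $\alpha_c$.

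Let $\alpha>\alpha_c$ and $E=\cK/\sqrt N$. By (\ref{norms}) and the symmetry of $g$,
\[
\E\min_{v\in E}(\sqrt P|v|+g\cdot v)\geq b(\sqrt\alpha-\sqrt{\alpha_c})\sqrt N-o(\sqrt N),
\]
so the second quoted result applies.

Let $\alpha<\alpha_c$, and replace $\Sigma$ by its subset in which every option has weight at least $\theta$. For small $\theta$ the modified expression (\ref{alphac}) still exceeds $\alpha$. The corresponding subset of $\cK$ lies in the positive orthant, so its statistical dimension is at most $D/2$. The first quoted result applies.
\end{proof}

\subsection{Ties between options}

Put $u_{io}(y)=-a_{io}\cdot y$ and
\be
\Phi(y)=\max_{x\in\cX}(-y\cdot Bx)=\frac1{\sqrt N}\sum_i\max_ou_{io}(y).
\ee
Call a unit vector $\gamma$-\emph{spread} if at least $\gamma P$ of its coordinates have modulus at least $\gamma/\sqrt P$. For a speculator $i$, let $r_i(y,\kappa)$ be the number of options with $u_{io}(y)\geq\max_{o'}u_{io'}(y)-\kappa$.

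\begin{lemma}\label{lem:ties}
There are $\gamma,c>0$ with the following properties.

(a) W.h.p., $\Phi(y)\geq c\sqrt N$ for every unit vector $y$ that is not $\gamma$-spread.

(b) For each $\beta>\alpha$ there is $\kappa>0$ such that, w.h.p., $\sum_i(r_i(y,\kappa)-1)\leq\beta N$ for every $\gamma$-spread unit vector $y$.
\end{lemma}

\begin{proof}
(a) For a fixed unit vector $y$, the terms $\max_ou_{io}(y)$ are independent and uniformly sub-Gaussian. A producer's term has mean zero. A speculator's term has mean at least $\frac12\E|u_{io}-u_{io'}|$ for any two options, and this is bounded below by Khintchine's inequality. Hence $\Prob(\Phi(y)\leq2c\sqrt N)\leq e^{-cN}$ for some $c$.

A unit vector that is not $\gamma$-spread is within $2\gamma$ of a unit vector supported on at most $\gamma P$ coordinates. For small $\gamma$ the latter vectors have a $\gamma$-net of size at most $e^{cN/2}$. Since $\Phi$ is $K\sqrt N$-Lipschitz, it suffices to require also $3K\gamma\leq c$.

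(b) Take a $\kappa$-net of the $\gamma$-spread unit vectors, consisting of at most $(3/\kappa)^P$ such vectors. Suppose that $y$ violates the claim, and let $y'$ be a net point within $\kappa$ of it. Put $\eta=(\beta-\alpha)/2$ and $L=K\sqrt{S/\eta}$. As $|u(y)-u(y')|^2\leq K^2\kappa^2N$, at most $\eta N/S$ agents have an option whose value changes by more than $L\kappa$. So there are non-empty sets $\cO_i\subseteq\cO$ such that $\sum_i(|\cO_i|-1)\geq(\beta-\eta)N$ and the values $u_{io}(y')$, $o\in\cO_i$, are within $(2L+1)\kappa$ of one another.

Fix $y'$ and the sets $\cO_i$. In each set condition on one value, choosing option $0$ if it is present. The remaining values are independent. By the Erd\H{o}s--Littlewood--Offord inequality \cite{erdos}, each falls in a given interval of length $\gamma/\sqrt P$ with probability at most $(\gamma P)^{-1/2}$. For large $N$ it therefore falls in the required interval with probability at most $C_\beta\kappa$. The total probability is at most
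\[
(3/\kappa)^P\,2^{(S+1)N}(C_\beta\kappa)^{(\beta-\eta)N}.
\]
This tends to zero for small $\kappa$, because $\beta-\eta>\alpha$.
\end{proof}

\subsection{Confinement below $\alpha_c$}

\begin{lemma}\label{lem:bounded}
Let $\alpha<\alpha_c$. There is $R_0=C(1+\lambda)$, with $C$ independent of $\lambda$, such that w.h.p.
\be\label{drift}
2y\cdot A(y)+|A(y)|^2\leq-N\qquad\mbox{whenever }|y|\geq R_0\sqrt N .
\ee
In particular, the batch game satisfies $|y(t)|\leq R\sqrt N$ for all $t$, where $R=R_0+K$.
\end{lemma}

\begin{proof}
Choose $\beta\in(\alpha,(1-\rho)d)$, and take $f$ from Lemma \ref{lem:crit}. If $y$ is a $\gamma$-spread unit vector, then by Lemma \ref{lem:ties}(b) at least $dN_s-\beta N\geq cN$ options lie more than $\kappa$ below their owner's best. Since $Bf=0$,
\[
\sqrt N\,\Phi(y)=\sum_{i,o}f_{io}\Big(\max_{o'}u_{io'}(y)-u_{io}(y)\Big)\geq\theta\kappa cN,
\]
where $f_{i0}$ is the weight of abstention. Together with Lemma \ref{lem:ties}(a), this gives $\Phi(y)\geq c\sqrt N|y|$ for all $y$.

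The profile $x(y)$ maximises $U^0\cdot x-y\cdot Bx$ over $\cK$, and $|U^0\cdot x|\leq\lambda N$. Therefore
\be\label{best}
y\cdot A(y)\leq y\cdot Bf'+2\lambda N\qquad(f'\in\cK).
\ee
In particular $y\cdot A(y)\leq-c\sqrt N|y|+2\lambda N$. As $|A(y)|\leq K\sqrt N$, both claims follow.
\end{proof}

\subsection{Linear growth above $\alpha_c$}

\begin{proof}[Proof of Theorem \ref{th:above}]
The bounds on $\alpha_c$ are in Lemma \ref{lem:crit}. Let $A^*$ be the point of $B\cK$ nearest to the origin, so that $|A^*|\geq c\sqrt N$. We have $A^*\cdot(Bx-A^*)\geq0$ for every profile, and hence $\Phi(A^*)=-|A^*|^2<0$. By Lemma \ref{lem:ties}(a), $A^*/|A^*|$ is $\gamma$-spread.

Put $v=-B^\top A^*$, with $v_{i0}=0$. By Lemma \ref{lem:ties}(b) there is a constant $\kappa'>0$ such that at most $N_s+\beta N$ options of speculators have $v_{io}\geq\max_{o'}v_{io'}-\kappa'$. Call the other options \emph{inferior}. From (\ref{best}), for every $s\geq0$,
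\be\label{inner}
(y-sA^*)\cdot(A(y)-A^*)\leq2\lambda N .
\ee

In the batch game, (\ref{inner}) gives $|y(t)-tA^*|^2\leq CtN$ by induction. So $U(y(t))=tv+z(t)$, where $|z(t)|^2\leq CtN$ for $t\geq1$ and $|z(t+1)-z(t)|^2\leq CN$. For $m^2\leq\tau<(m+1)^2$, bound $|z_j(\tau)|$ by $|z_j(m^2)|$ plus the moduli of the next $2m$ increments. The vector of these bounds has norm at most $Cm\sqrt N$. Consequently
\[
\sum_{j=1}^D\ \sup_{\tau\geq t}\frac{z_j(\tau)^2}{\tau^2}\leq CN\sum_{m\geq\lfloor\sqrt t\rfloor}\frac1{m^2}\leq\frac{CN}{\sqrt t}.
\]
An agent can select an inferior option at time $\tau$ only if $|z_j(\tau)|\geq\kappa'\tau/2$ for one of his strategies $j$. Thus at most $C_\beta N/\sqrt t$ agents do so at any time $\tau\geq t$, which proves the batch statement.

In the on-line game at fixed $N$, the process $y(\ell)-\ell A^*/P$ has bounded increments with conditional mean $(A(y(\ell))-A^*)/P$. By (\ref{inner}) its second moment is $O(\ell)$. Chebyshev's inequality and the Borel--Cantelli lemma along the squares give $y(\ell)/\ell\to A^*/P$ almost surely. Inferior options are therefore selected only finitely often.
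\end{proof}

\section{The dimension of a confined trajectory}
\label{sect:dim}

The results of this section on general sequences of profiles do not depend on how the agents make their choices. For $I\subseteq\{1,\ldots,P\}$, let $B_I$ be the submatrix of $B$ with rows in $I$. Let $\Gamma_I(y_1,\ldots,y_k)$ be the matrix with entries $N^{-1}\sum_{\mu\in I}y_j^\mu y_l^\mu$.

A $T$-\emph{chain} is a sequence $v_1,\ldots,v_k\in\{0,\ldots,T\}^D$, with $1\leq k\leq T$, such that
\be\label{chain}
b\sqrt N\leq{\rm dist}\big(v_j,{\rm span}(v_1,\ldots,v_{j-1})\big)\leq2\sqrt N\qquad(1\leq j\leq k).
\ee
Let $X$ be the matrix with columns $v_j$, and put $G=X^\top X/N$. Then $\det G\geq b^{2k}$, and the columns of $V=XG^{-1/2}/\sqrt N$ form an orthonormal basis of the span of the chain. The point of the next lemma is that $\varepsilon$ does not depend on $T$.

\begin{lemma}\label{lem:volume}
For each $p\in(0,1)$ there is $\varepsilon\in(0,1)$, independent of $\lambda$, such that for every fixed $T$ the following holds w.h.p. For every $T$-chain and every $I$ with $|I|\geq pP$, the matrix $Q=V^\top B_I^\top B_IV$ satisfies $\det Q\geq\varepsilon^k$. Consequently
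\be\label{gram}
\det\Gamma_I(Bv_1,\ldots,Bv_k)=\det G\,\det Q\geq(b^2\varepsilon)^k .
\ee
\end{lemma}

\begin{proof}
We first count the chains. The projection of $v_j$ onto the span of its predecessors has norm at most $T\sqrt{SN}$. It therefore lies within $\sqrt N$ of one of at most $(1+2T\sqrt S)^k$ net points, and $v_j$ lies within $3\sqrt N$ of that point. Since $\sum_{n\in\mathbb Z}e^{-(n-s)^2}\leq3$ for every real $s$, a ball of radius $3\sqrt N$ contains at most $e^{9N}3^D$ integer points. So there are at most $C_Te^{hkN}$ chains of length $k$, where $h=9+S\log3$.

Now fix a chain and a set $I$. We have $Q=N^{-1}\sum_{\mu\in I}z^\mu(z^\mu)^\top$, where $z^\mu=V^\top a^\mu$ and $a^\mu$ is row $\mu$ of $\sqrt NB$. The $z^\mu$ are independent and identically distributed, with identity covariance. The matrix $G^{-1}$ is bounded in terms of $T$, so the rows of $V$ have norm at most $C_T/\sqrt N$. By the central limit theorem, $z^\mu$ tends in law to a standard Gaussian vector, uniformly over chains.

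For a positive semidefinite $Q$, the infimum of ${\rm tr}(LQ)$ over positive definite $L$ with $\det L=1$ equals $k(\det Q)^{1/k}$. The compact set $\{Q\geq0:\|Q\|\leq K^2,\ \det Q\leq\varepsilon^k\}$ is thus covered by finitely many open sets $\{{\rm tr}(LQ)<2k\varepsilon\}$. The matrices $L$ involved do not depend on $N$. For each of them,
\[
\E\exp\Big(-\frac{z^\mu\cdot Lz^\mu}{2\varepsilon}\Big)\longrightarrow\det(1+L/\varepsilon)^{-1/2}<\varepsilon^{k/2}.
\]
For large $N$, Markov's inequality then gives
\[
\Prob\big({\rm tr}(LQ)<2k\varepsilon\big)\leq e^{kN}\varepsilon^{k|I|/2}.
\]
Summing over $L$, $I$ and the chains, the probability that the claim fails while $\|B\|\leq K$ is at most
\[
C_T\sum_{k=1}^T2^Pe^{(h+1)kN}\varepsilon^{kpP/2}.
\]
This tends to zero if $\frac12p\alpha\log(1/\varepsilon)>h+1+\alpha\log2$.
\end{proof}

Given profiles $x(0),\ldots,x(T-1)$, put $n(\tau)=\sum_{s<\tau}x(s)$ and $Y(\tau)=Bn(\tau)$. Define the \emph{innovation times} $\tau_1<\cdots<\tau_k\leq T$ recursively: $\tau_j$ is the first time at which $n(\tau)$ is at distance at least $b\sqrt N$ from the span of $n(\tau_1),\ldots,n(\tau_{j-1})$. The construction stops when there is no such time. These times depend on the profiles alone.

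\begin{theorem}\label{th:dim}
Fix any $\alpha>0$, $p\in(0,1)$ and $R\geq1$. There are $c\in(0,1)$ and $T_0$, depending on $p$ and $R$, such that for every fixed $T\geq T_0$ the following holds w.h.p. Every sequence of $T$ profiles with $|Y(T)|\leq R\sqrt N$ has $k\geq c\log T$ innovation times, and
\be\label{det}
\det\Gamma_I\big(Y(\tau_1),\ldots,Y(\tau_k)\big)\geq c^k\qquad\mbox{whenever }|I|\geq pP .
\ee
\end{theorem}

\begin{proof}
Each step of $n$ has length at most $\sqrt N$, and $\tau_1=1$ by (\ref{norms}). So $n(\tau_1),\ldots,n(\tau_k)$ is a $T$-chain, and (\ref{det}) follows from (\ref{gram}).

Let $W$ be the span of this chain, and apply Lemma \ref{lem:volume} with all rows. The eigenvalues of $Q$ are at most $K^2$, so the smallest is at least $(\varepsilon/K^2)^k$. Hence $|Bw|\geq(\varepsilon/K^2)^{k/2}|w|$ for $w\in W$.

Because the construction has stopped, some $w\in W$ is within $\sqrt N$ of $n(T)$. Also $n(T)/T\in\cK$, so $|w|\geq(bT-1)\sqrt N$. It follows that
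\[
R+K\geq\frac{|Bw|}{\sqrt N}\geq(\varepsilon/K^2)^{k/2}(bT-1),
\]
which gives $k\geq c\log T$ for large $T$.
\end{proof}

We shall use (\ref{det}) through the following observation. Suppose that a $k\times k$ covariance matrix has determinant at least $c^k$ and diagonal entries at most $R^2$. Its determinant is the product of the successive conditional variances $\sigma_j^2\leq R^2$. Therefore
\be\label{innov}
\sigma_j\geq\sigma:=(c/R^2)^{3/2}\qquad\mbox{for at least }2k/3\mbox{ indices }j .
\ee
For a Gram matrix, $\sigma_j$ is the distance of the $j$th vector from the span of the earlier ones. A confined trajectory thus contains at least of order $\log T$ points at mutual distances at least $\sigma\sqrt N$. This already restricts the time-translation invariant states of the batch game.

\begin{corollary}\label{cor:spec}
Consider the batch game with $\alpha<\alpha_c$ and fixed $\lambda$. Suppose that $A(y(t))\cdot A(y(t+\tau))/N$ has a deterministic limit in probability as $N\to\infty$, and that this limit tends to $\Xi(\tau)$ as $t\to\infty$. Then the spectral measure of $\Xi$ has a non-zero continuous part, so $\Xi$ is neither periodic nor quasi-periodic. If the bid autocorrelation $x(y(t))\cdot x(y(t+\tau))/N$ also converges in this sense, the same is true of its limit.
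\end{corollary}

\begin{proof}
Let $\zeta$ be the spectral measure of $\Xi$. By Lemma \ref{lem:bounded},
\[
\lim_{t\to\infty}\lim_{N\to\infty}\frac{|y(t+\tau)-y(t)|^2}{N}=\int\Big|\sum_{s<\tau}e^{is\omega}\Big|^2\zeta(d\omega)\leq4R^2 .
\]
Hence $\zeta(\{0\})=0$. Averaging over $\tau$ and using Fatou's lemma shows that $\zeta'=|e^{i\omega}-1|^{-2}\zeta$ is a finite measure. The limiting distance between $y(t+\tau)/\sqrt N$ and $y(t+\tau')/\sqrt N$ is the distance between $e^{i\tau\omega}$ and $e^{i\tau'\omega}$ in $L^2(\zeta')$.

If $\zeta$ were purely atomic, these exponentials would form a totally bounded set. But Theorem \ref{th:dim} and (\ref{innov}), applied to windows $[t,t+T]$ with bound $2R$, give arbitrarily many of them at mutual distances bounded below by a constant. This proves the first claim.

Finally, $\|B\|\leq K$ implies that $\zeta$ is at most $K^2$ times the spectral measure of the bid autocorrelation. So the latter is not purely atomic either.
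\end{proof}

\section{Batch Minority Game with $S$ strategies}
\label{sect:batch}

\subsection{Pairs of agents who keep in step}
\label{sect:pairs}

The trajectory depends on the strategies whose scores we wish to control. To remove this dependence, we isolate part of the randomness that the market cannot detect as long as two agents behave alike.

Take a pair $\pi=(i,i')$ of speculators and an option $o$. Define a set of rows $M_\pi$ and signs $\xi_\pi^\mu$, $\mu\in M_\pi$, as follows.
\begin{itemize}
\item If $o\neq0$, then $M_\pi$ consists of the rows with $a_{io}^\mu=-a_{i'o}^\mu$, and $\xi_\pi^\mu=a_{io}^\mu$.
\item If $o=0$, then $M_\pi$ consists of the rows in which all strategies of $i$ take one value and all strategies of $i'$ take the opposite value, and $\xi_\pi^\mu=-a_{i1}^\mu$.
\end{itemize}
Each row belongs to $M_\pi$ with probability at least $2\cdot4^{-S}$. From now on put $p=4^{-S}/2$. Then w.h.p.\ $|M_\pi|\geq2pP$ for all pairs and all options.

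Now fix a collection of disjoint pairs, each with its own option. Let $\cF$ be the $\sigma$-field generated by the sets $M_\pi$ and by all strategy entries except those specified by the signs. Given $\cF$, the signs are independent and uniform. Two facts follow directly from the definitions.
\begin{itemize}
\item If both members of a pair select $o$, or neither does, their joint contribution to $Bx$ does not depend on the signs.
\item In a given state $y$, the best option other than $o$ of either member does not depend on the signs. For $o=0$ this is because the signs shift all of his other scores equally.
\end{itemize}

Let $\Delta_i(y)=U_{io}(y)-\max_{o'\neq o}U_{io'}(y)$ be the lead of option $o$. In both cases
\be
\fl\Delta_i=w_i(y)-Z_\pi(y),\qquad\Delta_{i'}=w_{i'}(y)+Z_\pi(y),\qquad Z_\pi(y)=\frac1{\sqrt N}\sum_{\mu\in M_\pi}\xi_\pi^\mu y^\mu,
\ee
where the functions $w_i,w_{i'}$ are $\cF$-measurable. If in state $y$ both members select $o$, or neither does, then $\Delta_i\Delta_{i'}\geq0$. Equivalently,
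\be\label{slab}
Z_\pi(y)\in J_\pi(y),
\ee
where $J_\pi(y)$ is the closed interval with endpoints $w_i(y)$ and $-w_{i'}(y)$. Its length $L_\pi(y)=|\Delta_i+\Delta_{i'}|$ is $\cF$-measurable, and
\be\label{lengths}
\sum_\pi L_\pi(y)^2\leq8|U(y)|^2\leq8(\lambda\sqrt N+K|y|)^2 .
\ee

\subsection{Proof of Theorem \ref{th:batch}}

Put $r=\log T/\log t$ and $\delta=C_1/\log r$, where $C_1$ will be chosen large. We may assume $\delta<1$. Then $r$ is as large as we wish, and hence so is $T-t\geq\sqrt T$. Let $\mathcal G$ be the event on which $\|B\|\leq K$, all sets $M_\pi$ have at least $2pP$ rows, Lemma \ref{lem:bounded} holds, and Theorem \ref{th:dim} holds with horizon $T-t$ and bound $2R$. This event holds w.h.p.

\medskip\noindent\emph{Records.}
Suppose that more than $\delta N$ speculators follow schedules in a family $\cW$ of size at most $t$. Record the family, these speculators, an option and a schedule witnessing this for each of them, and the count vector $n^0=\sum_{\tau<t}x(y(\tau))$. The number of possible records is at most
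\be\label{records}
C_T\,(1+(S+1)t)^N(t+1)^{SN}\leq C_T\,t^{CN}.
\ee

Fix a possible record. Sort its speculators into classes with the same option, the same schedule and the same own entries of $n^0$. Pair them within each class in the order of their labels. The number of classes is bounded independently of $N$, so for large $N$ there are at least $\delta N/3$ pairs. Define $\cF$ from these pairs.

\medskip\noindent\emph{The forced trajectory.}
Start from $\tilde y(t)=Bn^0$ and run the batch game up to time $T$ with one change. Each paired agent selects his recorded option at the times of his schedule, and his best other option at all other times.

Paired agents have equal counts, so $\tilde y(t)$ is $\cF$-measurable. By the two facts above and induction, the whole forced trajectory and its profiles are $\cF$-measurable. If the record is correct, then $\tilde y=y$ on $[t,T]$, and every pair satisfies (\ref{slab}) along $\tilde y$.

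Let $Y(\tau)=\tilde y(t+\tau)-\tilde y(t)$, and let $\tau_1,\ldots,\tau_k$ be the innovation times of the forced profiles. Put $l_{\pi j}=L_\pi(\tilde y(t+\tau_j))+L_\pi(\tilde y(t))$. Call the pair $\pi$ \emph{exposed} if the following $\cF$-measurable conditions hold.
\begin{enumerate}
\item We have $k\geq c\log T$.
\item For some $I\subseteq M_\pi$, the matrix $\Gamma=\Gamma_I(Y(\tau_1),\ldots,Y(\tau_k))$ has determinant at least $c^k$ and diagonal entries at most $4R^2$. Moreover $|Y^\mu(\tau_j)|\leq H_T$ for all $\mu\in I$ and all $j$.
\item We have $\sum_jl_{\pi j}^2\leq C_2k/\delta$.
\end{enumerate}

We claim that, for suitable constants $c$, $H_T$ and $C_2$, at least $\delta N/6$ pairs are exposed whenever $\mathcal G$ occurs and the record is correct. Condition (i) follows from Theorem \ref{th:dim}. At most $4R^2TN/H_T^2$ rows violate the bound $H_T$, and this is less than $pP$ if $H_T$ is large. Removing these rows from $M_\pi$ leaves at least $pP$, so (ii) holds for every pair by (\ref{det}). Finally, (\ref{lengths}) gives $\sum_{\pi,j}l_{\pi j}^2\leq CkN$. So (iii) fails for at most $\delta N/6$ pairs if $C_2$ is large.

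\medskip\noindent\emph{The cost of one exposed pair.}
Condition on $\cF$ and consider an exposed pair. If it satisfies (\ref{slab}) along $\tilde y$, then each $Z_\pi(Y(\tau_j))$ lies in a prescribed interval of length $l_{\pi j}$. Condition further on its signs outside $I$, which only translates these intervals. What remains is the vector
\[
\frac1{\sqrt N}\sum_{\mu\in I}\xi_\pi^\mu\,\big(Y^\mu(\tau_1),\ldots,Y^\mu(\tau_k)\big),
\]
which has covariance $\Gamma$ and independent summands of norm at most $C_T/\sqrt N$.

For independent centred vectors $X_\mu\in\R^k$ of total covariance $\Gamma$, the Gaussian approximation of the sum has error at most $Ck^{1/4}\sum_\mu\E|\Gamma^{-1/2}X_\mu|^3$ on convex sets \cite{bentkus}. By (ii), this error is at most $C_T/\sqrt N$ here.

Reveal the coordinates of the Gaussian vector one at a time. By (\ref{innov}) and (iii), at least $k/3$ indices have both conditional standard deviation at least a constant $\sigma>0$ and $l_{\pi j}\leq(3C_2/\delta)^{1/2}$. At each such index, the conditional probability of falling in the prescribed interval is at most $1-e^{-C/\delta}$. By (i), for large $N$ the pair therefore satisfies (\ref{slab}) along $\tilde y$ with probability at most
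\be
\exp\big(-c\,e^{-C/\delta}\log T\big).
\ee

\medskip\noindent\emph{Conclusion.}
Given $\cF$, these events are independent for different pairs. Since $\delta\geq e^{-1/\delta}$, the probability that $\mathcal G$ occurs and the fixed record is correct is at most $\exp(-cNe^{-C_3/\delta}\log T)$. Here $c$ and $C_3$ do not depend on $C_1$.

Take $C_1\geq2C_3$, so that $e^{-C_3/\delta}\geq r^{-1/2}$. Summing over the records (\ref{records}) gives
\[
C_T\exp\big[(C-c\sqrt r)\,N\log t\big].
\]
As $\delta<1$ implies $r>e^{C_1}$, this tends to zero if $C_1$ is large enough. This proves the statement about schedules. The bound on $\phi_{d+1}$ follows by taking only the empty schedule, since $N/N_s$ is bounded.\hfill$\square$

\section{On-line Minority Game with $S$ strategies}
\label{sect:online}

We now prove Theorem \ref{th:online}. The same pairs are used, but the new directions are now supplied by the choice of patterns. In this section the constants do not depend on $\lambda$.

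\subsection{Reduction to reachable states}

The process (\ref{online}) is a Markov chain on the lattice $N^{-1/2}\mathbb Z^P$. By (\ref{drift}), the mean one-step change of $|y|^2$ is at most $-N/P$ outside the finite set $\mathcal B$ of lattice points with $|y|<R_0\sqrt N$. By Foster's criterion, the return time to $\mathcal B$ has finite mean from every state. Almost surely the chain therefore enters a closed positive recurrent class that meets $\mathcal B$. By the ergodic theorem, all frequencies exist, and an option has frequency zero only if it is selected in no state of that class.

We may assume $\lambda\leq\sqrt N$, since otherwise the remaining claim is trivial. Then $|\mathcal B|\leq e^{CN\log N}$. Put $q=\lceil C_1(\lambda^2+\log N)\rceil$. It suffices to show that w.h.p.\ there is no choice of $y^0\in\mathcal B$, an option $o$ and $q$ disjoint pairs of speculators such that none of these $2q$ agents selects $o$ in any state reachable from $y^0$. For then fewer than $2(S+1)q$ speculators have an option of frequency zero.

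Fix such a choice and define $\cF$ as in Section \ref{sect:pairs}. Consider the forced chain started at $y^0$, in which the paired agents always select their best option other than $o$. Its excess demand $\tilde A(y)$ and its set $\cS$ of reachable states are $\cF$-measurable. Call a sign vector $\xi_\pi$ \emph{consistent} if (\ref{slab}) holds for all $y\in\cS$. If the paired agents never select $o$ in the true chain started at $y^0$, then the two chains coincide and all $q$ sign vectors are consistent.

For suitable constants $H>h>0$, put $\cS_0=\{y\in\cS:|y-y^0|_\infty\leq H\}$ and consider the following $\cF$-measurable conditions.
\begin{enumerate}
\item Each $M_\pi$ has at least $2pP$ rows.
\item For every $y\in\cS$, every set of at least $pP$ rows contains one with $h\leq|\tilde A^\mu(y)|\leq H$.
\item For every $y\in\cS_0$, we have $\sum_\pi L_\pi(y)^2\leq C(1+\lambda^2)N$.
\end{enumerate}
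They hold for all choices simultaneously on one event of high probability. We have already seen this for (i), and (iii) follows from (\ref{lengths}). For (ii), note that $\tilde A(y)=Bx$ for some profile $x$. At most $K^2N/H^2\leq pP/2$ rows have $|\tilde A^\mu|>H$. Every profile is a $1$-chain, so Lemma \ref{lem:volume} with $p/2$ in place of $p$ shows that the squares of $\tilde A^\mu$ on the remaining rows of the set add up to at least $cN$. One of these rows has $|\tilde A^\mu|\geq h$.

From now on we condition on $\cF$ and assume (i)--(iii).

\subsection{Steering the market}

Given $\xi\in\{-1,1\}^P$, construct a state $Y(\xi)$ as follows. Start at $y^0$. While at least $pP$ rows are unexamined, examine the first of them for which $h\leq|\tilde A^\mu|\leq H$ in the current state. Perform the step of the forced chain with pattern $\mu$ if $\xi^\mu\tilde A^\mu>0$, and otherwise do not move. Each pattern is played at most once, so the final state $Y(\xi)$ lies in $\cS_0$.

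Let $\xi$ be uniformly random, and fix a pair $\pi$. More than $pP$ rows of $M_\pi$ are examined, and each is played with conditional probability $1/2$. With probability $1-o(1)$, at least $pP/3$ of them are played. In that case
\be
\frac1{\sqrt N}\sum_{\mu\in M_\pi}\xi^\mu\,(Y(\xi)-y^0)^\mu\geq4\kappa\sqrt N
\ee
for a constant $\kappa>0$. If the prefactors $\xi^\mu$ are replaced by independent signs $\xi'^\mu$, the sum has mean zero and variance at most $H^2P/N$. It is then at most $\kappa\sqrt N$ with probability $1-o(1)$.

The law of $Y(\xi)$ does not depend on $\pi$. By (iii) and Markov's inequality, all but $C(1+\lambda^2)$ of the pairs therefore satisfy
\[
\Prob\big(L_\pi(Y(\xi))+L_\pi(y^0)\leq\kappa\sqrt N\big)\geq3/4 .
\]
For such a pair let $\cS_\pi=\{y\in\cS_0:L_\pi(y)+L_\pi(y^0)\leq\kappa\sqrt N\}$, which is non-empty, and define
\be
F(\xi,\xi')=\max_{y\in\cS_\pi}\frac1{\sqrt N}\sum_{\mu\in M_\pi}(\xi^\mu-\xi'^\mu)(y-y^0)^\mu .
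\ee
The preceding estimates show that $F\geq3\kappa\sqrt N$ with probability at least $1/2$.

Changing one sign changes $F$ by at most $2H/\sqrt N$. McDiarmid's bounded differences inequality \cite{mcd} gives $\Prob(|F-\E F|\geq\kappa\sqrt N)\leq e^{-cN}$ for large $N$. Hence $\E F\geq2\kappa\sqrt N$, and $\Prob(F\leq\kappa\sqrt N)\leq e^{-cN}$.

If the restrictions of $\xi$ and $\xi'$ to $M_\pi$ are both consistent, then (\ref{slab}) at $y$ and at $y^0$ implies $F\leq\kappa\sqrt N$. Since $\xi$ and $\xi'$ are independent, a uniform sign vector is consistent with probability at most $e^{-cN/2}$.

The sign vectors of different pairs are independent given $\cF$. Summing over $y^0$, $o$ and the pairs, the probability of the event to be excluded is at most
\[
o(1)+e^{CN\log N}(S+1)N^{2q}\exp\big[-cN\big(q-C(1+\lambda^2)\big)\big].
\]
This tends to zero when $C_1$ is large, which completes the proof of Theorem \ref{th:online}.\hfill$\square$

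\section{Summary and outlook}

For the games considered here, the number of strategies used below $\alpha_c$ has a simple limiting law. Almost every speculator uses all his options, whatever the fixed strength of the initial bias. The discontinuity proposed in \cite{cm} therefore holds in these games, and it is not confined to flat starts. Any dependence of the $\phi_a$ on initial scores of fixed strength must disappear in the limits we have specified, although the frequencies themselves and the volatility may still depend on them. Under the convergence assumptions of Corollary \ref{cor:spec}, a periodic or quasi-periodic correlation function can only be an approximation to a batch steady state at any fixed $\alpha\in(0,\alpha_c)$.

The batch result has two limitations. It takes $N\to\infty$ at fixed times, and it shows that strategies return into use in every window $[t,t^r]$ with $r$ large, rather than that they have positive frequency. Positive frequency is proved only for the on-line game, and without a lower bound uniform in $N$. We also do not claim that the doubly logarithmic rate in Theorem \ref{th:batch} is sharp. Both the rate and the length of the windows come from the $\log T$ in Theorem \ref{th:dim}, which holds for every confined sequence of profiles. Showing that best-score dynamics explores many more directions than this minimum is a natural next step. Non-zero incentives, several assets, real histories and the point $\alpha=\alpha_c$ are not covered by our proofs.

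\end{document}
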